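# Selecting Interactions in Almost Linear Time under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity-inducing penalties can handle all interactions of order $q$ among $p$ variables from $O(\log p)$ observations. The known ways of doing so without a search of size $p^{\Omega(q)}$ rely on strong assumptions on the design. We show that, once the problem is randomly perturbed, boundedness is the only assumption needed. If the predictor is hierarchical and its coefficients are perturbed, then $q$ rounds of multiple kernel learning attain its risk, in time linear in $p$ and from $(q\log p)^{O(q^2)}$ observations. If instead the design is perturbed by an exponential tilt, no hierarchy is needed: one estimator, running in time $O((np)^{1+\eta})$ for any chosen $\eta>0$, attains the risk of any given polynomial of bounded degree and $\ell^1$-norm from $n=O(\log p)$ observations. Both results allow arbitrary dependence between the variables and misspecified models. The second yields exact nonparametric variable selection with no irrepresentable condition.

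## 1 Introduction

Penalizing by an $\ell^1$-norm inside a large feature space is well understood statistically. Whatever the distribution of $p$ bounded variables, $O(\log p)$ observations suffice to compete with polynomials of fixed degree $q$ and bounded $\ell^1$-norm [3]. Nonparametric variable selection is possible at a similar sample size [4]. The corresponding estimators, however, enumerate about $p^q$ features.

Bach [1] proposed to avoid the enumeration by ordering the features in a graph and growing an active set from low to high orders. His consistency results, and their high-dimensional versions [2], assume invertible covariances and weak correlations between relevant and irrelevant features. Later guarantees for hierarchical search also restrict the design [5, 6], and the theory of staircase functions is developed mainly for independent inputs [7, 8].

A separate line of work perturbs the input distribution. Juntas and decision trees are learnable under randomly biased product distributions [9, 10], and single-index models under randomly shifted Gaussians [11]. Kalai, Samorodnitsky and Teng [10] asked what happens beyond product distributions. Chandrasekaran and Klivans [12] treated juntas under Markov random fields of bounded width and logarithmic degree, with a random external field. Their algorithm conditions on neighborhoods in the dependency graph.

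Two questions remain. (1) Does a hierarchy make the search tractable for every design? (2) Can the search be tractable for every design when there is no hierarchy? In the worst case, both problems contain the learning of sparse noisy parities. We answer both positively in the sense of smoothed analysis [13].

More precisely, we consider in Section 2 two perturbations, one of the coefficients and one of the design. A hierarchical search stalls when a relevant feature has no correlation with the current residual, and a perturbation destroys any one such cancellation. The difficulty with a general design is that the active set itself depends on the perturbation, and could create a new cancellation for each of its values. Section 3 gives two algorithms that overcome this. The first samples its kernels, which limits the information they carry about the coefficients. The second builds active sets whose span is, in the limit, independent of the perturbation.

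Finally, we state in Section 4 the guarantees for prediction and variable selection. To our knowledge, they are the first that hold for all bounded designs with a running time whose exponent in $p$ does not grow with the interaction order. The bounds for the first algorithm are explicit. The second has the optimal sample size as a function of $p$, but its constant comes from a compactness argument and is not explicit.

## 2 Perturbed learning problems

We observe $n$ i.i.d. pairs $(x_i,y_i)$ and use the square loss. The risk of $f$ is $R(f)=\mathbb E(Y-f(X))^2$, and $\widehat R$ and $\widehat{\mathbb E}$ denote empirical averages. Throughout, $p\ge3$, $n\ge\log p$ and $\sigma,\varepsilon,\delta\in(0,1/2]$. A perturbation is drawn once, before the sample, and is not revealed to the learner.

### 2.1 Hierarchical models with perturbed coefficients

We are given positive definite kernels $k_1,\dots,k_p$ on a set $\mathcal X$, with $k_j(x,x)\le1$ and reproducing kernel Hilbert spaces $\mathcal F_j$. Let $W$ be an unknown finite rooted tree of depth at most $q$. The root carries the feature $1$. Every other node $v$ carries the feature
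$$\varphi_v=\varphi_{\mathrm{pa}(v)}\,h_v,$$
where $\mathrm{pa}(v)$ is its parent and $h_v$ is an unknown element of the unit ball of some $\mathcal F_j$. A *$\sigma$-smooth hierarchical model of order $q$* is
$$Y=f_\beta(X)+Y_0,\qquad f_\beta=\sum_{v\in W}\beta_v\varphi_v,$$
under the following assumptions.

- The pair $(X,Y_0)$ has an arbitrary law, not depending on $\beta$, with $|Y_0|\le1$.
- The $\beta_v$ are independent, and $|\beta_v|\le b_v$ for constants with $\sum_v b_v\le1$.
- Each $\beta_v$ has a density whose total variation on $\mathbb R$ is at most $1/\sigma$.

The last assumption holds when a fixed coefficient is perturbed uniformly in $[-\sigma,\sigma]$. The term $Y_0$ need not be centered or independent of $X$, so the model may be misspecified.

**Polynomials.** With $k_j(x,x')=x_jx_j'$ on $[-1,1]^p$, we obtain any set of monomials in which each nonconstant member has at least one divisor of degree one less. This includes the hulls of [1], which contain all divisors.

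**Nonparametric interactions.** With a Gaussian kernel on each variable, the factors $h_v$ range over infinite-dimensional spaces.

**Regression trees.** With $k_j(x,x')=s_j(x)s_j(x')$ for a dictionary of indicator functions $s_j$, we obtain sums of trees with a perturbed increment at each node.

### 2.2 Tilted designs

Let $P$ be any distribution of $(X,Y)$ on $[-1,1]^p\times[-1,1]$. For $\theta\in\mathbb R^p$, set
$$P_\theta(dx,dy)\propto e^{\theta^\top x}P(dx,dy).$$
The data are drawn from $P_\theta$, and $R_\theta$ is the corresponding risk. The law of $Y$ given $X$ is unchanged.

The tilt is *$\sigma$-smooth on $T\subset\{1,\dots,p\}$* if the $\theta_j$ are independent and, for $j\in T$, the variable $\theta_j$ lies in $[-1,1]$ and has density at most $1/(2\sigma)$. The other coordinates are arbitrary. They may all be random, as in the external field model of [12]. They may also be zero, in which case a uniform tilt on $[-\sigma,\sigma]^T$ changes all probabilities by a factor of at most $e^{2\sigma|T|}$.

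We write $\mathcal P_D$ for the set of polynomials whose degree and coefficient $\ell^1$-norm are both at most $D$.

### 2.3 Why perturb?

Let $X$ be uniform on $\{0,1\}^p$ and let $f(x)=3^{-q}\prod_{j\in T}(1-2x_j)$, with $|T|=q$. Every subproduct of the variables in $T$ has a coefficient of magnitude at least $3^{-q}$, so $f$ is hierarchical in the strongest sense. Yet $f$ is a parity. Statistical query algorithms need complexity $p^{\Omega(q)}$ to learn it [14], and with label noise all known algorithms do (see [15]). Removing the perturbations from our theorems would thus give an almost linear time algorithm for sparse noisy parity.

## 3 Search algorithms

### 3.1 Sequential multiple kernel learning

Let $K_j$ be the kernel matrix of $k_j$, and let $\circ$ denote the entrywise product. We set $y=n^{-1/2}(y_i)_i$, and identify a predictor or feature $f$ with the vector $n^{-1/2}(f(x_i))_i$. The parameters are
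$$\Lambda=1+\log p,\qquad \Gamma=\lceil400\Lambda^2q^3\varepsilon^{-4}\rceil,\qquad \mu_t=\lceil\sigma^{-2}\rceil\Gamma^t,$$
$$a_t=\frac{\mu_t}{3\Lambda},\qquad m_t=q\mu_t,\qquad N=\mu_1\cdots\mu_q .$$

**Algorithm 1**

- **Input:** the data, the kernels, and $q,\sigma,\varepsilon$.
- **Initialization:** $J_0$ is the $n\times n$ matrix with all entries $1/n$.
- **For** $t=1,\dots,q$:
  1. Set $L_j=J_{t-1}\circ K_j$ and compute
  $$r=\arg\min_{r\in\mathbb R^n}\ \tfrac12\|y-r\|^2+\tfrac12\log\sum_{j=1}^p\exp(a_t\,r^\top L_jr).\tag{1}$$
  2. Draw $j_1,\dots,j_{m_t}$ independently from the weights $\zeta_j\propto\exp(a_t\,r^\top L_jr)$.
  3. Set $\hat k_t=m_t^{-1}\sum_lk_{j_l}$, $\ S_t=q^{-1}\sum_lL_{j_l}$ and $J_t=S_t(I+S_t)^{-1}$.
- **Output:** the least-squares fit in the ball of radius $\sqrt N$ for the kernel $\hat k=1+\sum_{t=1}^q\hat k_1\cdots\hat k_t$, clipped to $[-2,2]$.

Problem (1) is multiple kernel learning with an entropy penalty on the weights, as in [16]. The vector $r$ is the ridge residual for the matrix $\sum_j\zeta_jL_j$. Each round handles only $p$ kernels, obtained by multiplying the basis kernels by the previous smoothing matrix.

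The following result is proved in Appendix A. It says that round $t$ nearly reproduces each relevant feature of depth $t$, possibly through other variables.

**Proposition 1.** *In a $\sigma$-smooth hierarchical model of order $q$, fix any values of the inputs and of $Y_0$ on the sample. For every node $v$ of depth $t$,*
$$\mathbb E\big[\varphi_v^\top(I-J_t)\varphi_v\big]\le\varepsilon^2,$$
*where the expectation is over $\beta$ and the sampled indices.*

### 3.2 Active sets along a random order

The second algorithm works with monomials on $[-1,1]^p$. Its only parameter is $\eta\in(0,1]$. Let
$$M=\lceil\log\log(3+n/\log p)\rceil .$$
For a set $B$ of monomials and $\tau\le M$, let $\hat g(B,\tau)$ minimize $\widehat R$, to within $1/M$, over polynomials supported on $B$ with $\ell^1$-norm at most $\tau$. This takes $O(M^3)$ Frank–Wolfe iterations.

We maintain a set $A$ of parents and an active set $B$, both initially $\{1\}$. A *schedule* is a finite sequence of instructions of two kinds.

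- *Promote:* replace $A$ by $B$.
- *Screen$(\tau,s,\alpha)$:* compute $\hat g=\hat g(B,\tau)$, and add to $B$ every monomial $\varphi x_a$ with $\varphi\in A$, $a\le p^\alpha$ and $|\widehat{\mathbb E}[(Y-\hat g)\varphi X_a]|\ge1/s$.

**Algorithm 2**

- **Input:** the data and $\eta$.
- **Search:**
  1. Relabel the variables in a uniformly random order.
  2. Run every schedule of length at most $M$, with $\tau,s\in\{1,\dots,M\}$ and $\alpha\in[0,1]$ a fraction of denominator at most $M$. Discard a run as soon as $|B|>Mp^\eta$.
  3. Let $\widehat B$ be the union of the active sets of the remaining runs.
- **Output:** $\hat f=\hat g(\widehat B,M)$.

There are $M^{O(M)}=n^{o(1)}$ schedules, and each costs $M^{O(1)}np^{1+\eta}$ arithmetic operations. The running time is therefore $O_\eta((np)^{1+\eta})$ on every input.

The role of the random order comes from Clarkson's algorithms for linear programming [17]. A residual that is uncorrelated with a random subset of the variables can be correlated with only a few variables of a slightly larger subset. We can then afford to add all of them, and avoid a greedy choice that would depend on the perturbation.

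## 4 Consistency without conditions on the design

We start with hierarchical models (see the proof in Appendix A).

**Theorem 1 (Perturbed coefficients).** *Consider any $\sigma$-smooth hierarchical model of order $q$. If*
$$n\ \ge\ 1600\,qN\Lambda\,\varepsilon^{-2}\ =\ \sigma^{-2q}\Big(\frac{q\log p}{\varepsilon}\Big)^{O(q^2)},$$
*then Algorithm 1 can be run in time $p\,n^{O(1)}$, and its output satisfies*
$$\mathbb E\big[R(\hat f)-R(f_\beta)\big]\le5\varepsilon .$$
*The output uses at most $\sigma^{-2}(q\varepsilon^{-1}\log p)^{O(q)}$ of the $p$ kernels. All implied constants are universal.*

The size of $W$ enters only through $\sigma$. For fixed $\sigma$ and $\varepsilon$, the required sample size is $p^{o(1)}$ and the corresponding time is $p^{1+o(1)}$, as long as $q=o(\sqrt{\log p/\log\log p})$.

The next result removes the hierarchy (see the proof in Appendix B).

**Theorem 2 (Tilted designs).** *For all $\eta,D,\sigma,\varepsilon,\delta$ there is a constant $C$ with the following property. Let $P$ be any distribution on $[-1,1]^p\times[-1,1]$, let $f\in\mathcal P_D$, and let $\theta$ be $\sigma$-smooth on the variables of $f$. If $n\ge C\log p$, then Algorithm 2 satisfies*
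$$R_\theta(\hat f)\le R_\theta(f)+\varepsilon$$
*with probability at least $1-\delta$ over the tilt, the sample and the random order.*

*The same conclusion holds with no tilt, and with $f=f_\beta$, in every $\sigma$-smooth hierarchical model on $[-1,1]^p$ whose factors $h_v$ are coordinates.*

The algorithm does not know $D,\sigma,\varepsilon$ or $\delta$. In this sense it is consistent, uniformly over designs, whenever $\log p=o(n)$. The first part of the theorem extends to any class that is uniformly approximable by some $\mathcal P_D$ at each accuracy, with $D$ independent of $p$. Here are two such classes.

**Block $\ell^1$-balls.** Let $f=\sum_{|T|\le q}f_T(x_T)$ with $\sum_T(\|f_T\|_\infty+\mathrm{Lip}(f_T))$ bounded. The approximation follows from the Weierstrass theorem, because bounded Lipschitz balls on $[-1,1]^q$ are compact.

**Neural networks.** Consider ReLU networks of bounded depth and any width, in which the incoming weights and bias of each unit have bounded $\ell^1$-norm. It suffices to replace the activation by a polynomial, since the coefficient $\ell^1$-norm is submultiplicative.

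We now turn to variable selection. Suppose that $\mathbb E[Y|X]=f^*(X_T)$. A variable can be identified only if the others cannot replace it, so we measure its importance by
$$\Delta_j(\theta)=\mathbb E_\theta\,\mathrm{var}_\theta\big(f^*(X_T)\mid X_i,\ i\ne j\big).$$

**Theorem 3 (Variable selection).** *For all $\eta,q,D,\sigma,\delta$ and $c>0$, there are a constant $C$ and an estimator $\widehat T$, computable in time $C(np)^{1+\eta}$, with the following property. Let $P$ be any distribution as above, with $|T|\le q$ and $f^*$ a $D$-Lipschitz function on $[-1,1]^T$. If $\theta$ is $\sigma$-smooth on $T$ and $n\ge C\log p$, then*
$$\mathbb P\Big(\widehat T\ne T\ \text{ and }\ \min_{j\in T}\Delta_j(\theta)\ge c\Big)\le\delta .$$

The order $\log p$ is optimal. Take $P$ uniform on $\{\pm1\}^p$, an i.i.d. tilt, and $Y=X_j$ with $j$ uniform. The inputs are independent of $j$ and the labels carry $n$ bits, so $j$ is recovered with probability at most $2^n/p$.

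For a Boolean $f^*$ and a bounded tilt, the importances of its relevant variables are bounded below whenever each input bit has conditional probabilities bounded away from zero. For fixed $q$, Theorem 3 therefore covers the fields of [12], with no restriction on the graph or on the order of the potentials. On their own designs, the results of [9, 10, 12] remain stronger in $q$, since they allow $q$ of order $\log p$.

## 5 Conclusion

Correlations between variables can make a feature unidentifiable. We have shown that, after a random perturbation, they do not make a good predictor hard to find. A hierarchy with generic coefficients suffices for every bounded design, and a generic tilt makes even the hierarchy unnecessary.

These guarantees concern the two algorithms above, and not the convex program of [1]. Algorithm 2 is a theoretical construction, and we have no explicit bound on its constant $C$. In Theorem 2, the competitor $f$ is fixed before the tilt is drawn. We do not know whether it may depend on the tilt, or whether the exponent $O(q^2)$ in Theorem 1 can be reduced to $O(q)$.

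## A Sequential multiple kernel learning

We have $0\preceq J_t\preceq I$. By the Schur product theorem, $0\preceq L_j\preceq I\circ K_j\preceq I$. Moreover, $\|y\|\le2$ and $\|\varphi_v\|\le1$.

### A.1 One round

Fix a round and drop the index $t$. Write $L_\zeta=\sum_j\zeta_jL_j$, and let $H$ be the Hessian, at the minimizer, of the second term in (1). A prime denotes the derivative with respect to $\beta_v$, the indices drawn in earlier rounds being held fixed. The matrices $L_j$ then do not depend on $\beta$.

**Lemma 1.** *We have*
$$\max_jr^\top L_jr\le\Lambda/a,\qquad 0\preceq H\preceq\mu L_\zeta,\qquad r'=(I+H)^{-1}\varphi_v,\qquad \sum_j\zeta_j\big((\log\zeta_j)'\big)^2\le\tfrac12 .$$

*Proof.* The optimality condition is $y=(I+aL_\zeta)r$. Hence $a\,r^\top L_\zeta r\le\|y\|^2/4\le1$, and
$$\max_j a\,r^\top L_jr\le\log\sum_je^{a r^\top L_jr}=a\,r^\top L_\zeta r-\sum_j\zeta_j\log\zeta_j\le\Lambda .$$
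Direct differentiation gives
$$H=aL_\zeta+2a^2\,\mathrm{cov}_{j\sim\zeta}(L_jr).$$
Since $(L_jr)(L_jr)^\top\preceq(r^\top L_jr)L_j$, we get $H\preceq a(1+2\Lambda)L_\zeta\preceq\mu L_\zeta$.

The formula for $r'$ follows from the implicit function theorem, because $y'=\varphi_v$. Finally, $(\log\zeta_j)'$ is the centered version of $2a\,r'^\top L_jr$. Its variance is at most
$$2r'^\top Hr'=2\varphi_v^\top H(I+H)^{-2}\varphi_v\le\tfrac12.\qquad\blacksquare$$

**Lemma 2.** *For every vector $\varphi$, the expectation over the indices drawn in the round satisfies*
$$\mathbb E\,\varphi^\top(I+S)^{-1}\varphi\le(1+1/q)\,\varphi^\top(I+H)^{-1}\varphi .$$

*Proof.* We have $\varphi^\top(I+S)^{-1}\varphi=\min_b\|\varphi-Sb\|^2+b^\top Sb$. Take $b=(I+\mu L_\zeta)^{-1}\varphi$. Since $\mathbb ES=\mu L_\zeta$, the vector $\varphi-Sb$ has mean $b$. Its total variance is at most
$$\frac m{q^2}\sum_j\zeta_j\|L_jb\|^2\le\frac\mu q\,b^\top L_\zeta b.$$
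The expectation is thus at most
$$(1+1/q)(\|b\|^2+\mu\,b^\top L_\zeta b)=(1+1/q)\,\varphi^\top(I+\mu L_\zeta)^{-1}\varphi .$$
We conclude with $H\preceq\mu L_\zeta$. ∎

### A.2 Proof of Proposition 1

For a node $v$ of depth $t$, let $e_v=\varphi_v^\top(I-J_t)\varphi_v$. This is zero at the root. Let $v$ have parent $w$, let $h=(h_v(x_i))_i$, and set
$$z=\mathrm{Diag}(h)\,J_{t-1}\varphi_w .$$
Since $|h_i|\le1$, we have $\|\varphi_v-z\|^2\le e_w$. If $h_v$ is in the unit ball of $\mathcal F_j$, then $hh^\top\preceq K_j$. The Cauchy–Schwarz inequality and Lemma 1 give, in round $t$,
$$(z^\top r)^2\le r^\top(J_{t-1}\circ hh^\top)r\le r^\top L_jr\le\Lambda/a_t.\tag{2}$$

Let $\gamma=\varphi_v^\top(I+H)^{-1}\varphi_v=\varphi_v^\top r'$. We have $\|r'\|^2\le\gamma$, so $\gamma\le z^\top r'+e_w/2+\gamma/2$. As $I-J_t=(I+S_t)^{-1}$, Lemma 2 yields
$$\mathbb Ee_v\le(1+1/q)\big(\mathbb Ee_w+2\,\mathbb E\,z^\top r'\big).\tag{3}$$

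We bound the last term by an integration by parts, as in the van Trees inequality [18]. Condition on the coefficients other than $\beta_v$. Let $\mathbf j$ be the list of indices drawn before round $t$, and let $Q_{\mathbf j}(\beta_v)$ be its probability. The score $(\log Q_{\mathbf j})'$ is a sum of martingale differences, one for each draw. By Lemma 1, its second moment is at most $\frac12\sum_{1\le s<t}m_s\le m_{t-1}$. Therefore $\sum_{\mathbf j}|Q'_{\mathbf j}|\le\sqrt{m_{t-1}}$.

For fixed $\mathbf j$, the vector $z$ does not depend on $\beta_v$. Thus $z^\top r'=F'_{\mathbf j}$, where $F_{\mathbf j}=z^\top r$. If $\pi$ is the density of $\beta_v$, then (2) gives
$$\mathbb E\,z^\top r'=\int\pi\Big(\sum_{\mathbf j}Q_{\mathbf j}F_{\mathbf j}\Big)'-\int\pi\sum_{\mathbf j}Q'_{\mathbf j}F_{\mathbf j}\le\sqrt{\frac{\Lambda}{a_t}}\Big(\frac1\sigma+\sqrt{m_{t-1}}\Big)\le2\sqrt3\,\Lambda\sqrt{\frac q\Gamma}.$$
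Iterating (3) at most $q$ times, we obtain $\mathbb Ee_v\le20\Lambda q^{3/2}\Gamma^{-1/2}\le\varepsilon^2$. ∎

### A.3 Proof of Theorem 1

Let $\widehat K_t$ and $\widehat K$ be the kernel matrices of $\hat k_t$ and $\hat k$. From $J_t\preceq S_t=\mu_tJ_{t-1}\circ\widehat K_t$, induction gives $J_t\preceq N\widehat K/n$. For $v$ of depth $t$, the vector $g_v=J_t\varphi_v$ satisfies $g_vg_v^\top\preceq J_t$. It is therefore the vector of a function of norm at most $\sqrt N$ for $\hat k$. The same holds for $g=\sum_v\beta_vg_v$, and Proposition 1 gives
$$\mathbb E\|g-f_\beta\|\le\sum_vb_v\,\mathbb E\sqrt{e_v}\le\varepsilon .$$
Clipping does not increase the loss, so $\|y-\hat f\|\le\min\{\|y-g\|,2\}$. As $\|y-f_\beta\|\le1$, we get $\widehat R(\hat f)-\widehat R(f_\beta)\le3\|g-f_\beta\|$.

Given $\beta$, the sample is i.i.d. The kernel $\hat k$ takes at most $p^{2m_q}$ values, each bounded by $q+1$ on the diagonal. The clipped loss lies in $[0,16]$ and is 8-Lipschitz. We apply the Rademacher bound for a Hilbert ball [19] to each kernel, and the bounded differences inequality to take the maximum over kernels:
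$$\mathbb E\big[R(\hat f)-\widehat R(\hat f)\big]\le16\sqrt{\frac{(q+1)N}n}+16\sqrt{\frac{m_q\log p}n}\le40\sqrt{\frac{qN\Lambda}n}\le\varepsilon .$$
With exact computations, the expected excess risk is thus at most $4\varepsilon$.

On the ball $\|r\|\le2$, problem (1) is 1-strongly convex and $O(1+a_t^2)$-smooth, and a gradient costs $O(pn^2)$. Since $a_t,m_t,1/\varepsilon\le n$, projected gradient descent reaches any fixed inverse-polynomial accuracy in time $p\,n^{O(1)}$. An error $\xi$ in $r$ changes the law of a draw by $O(a_t\xi)$ in total variation. The final fit takes time polynomial in $n$ at such accuracy. Inexact computations can therefore be made to add at most $\varepsilon$. At most $2m_q$ kernels are drawn. ∎

## B Active sets along a random order

We construct a limit space $E$ of functions that the algorithm can reach and that does not depend on the perturbation. We enlarge it until the residual is orthogonal to $x_aE$ for every variable $x_a$, and show that such a residual is orthogonal to the competitor. The combination of an energy argument with an ultraproduct is borrowed from the theory of regularity lemmas (see [20]).

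### B.1 Reduction to finitely many parameters

Let $U=[-1,1]^d$. A *family* consists of a base probability space carrying $X$ and, for each $u\in U$, a density $\rho_u$ and a response $Y_u$. We denote the risk by $R_u$ and consider two types.

- **(T)** $\rho_u\propto\exp(\sum_{i\le d}u_iX_{j_i})$ and $Y_u=Y\in[-1,1]$. The competitors are the elements of $\mathcal P_D$ in the variables $j_1,\dots,j_d$.
- **(H)** $\rho_u=1$ and $Y_u=Y_0+\sum_{v\in W}b_vu_v\varphi_v(X)$. Here $|W|=d$, the factors $h_v$ are coordinates, $|Y_0|\le1$, $b_v\ge\sigma$ and $\sum_vb_v\le1$. The competitors are the sums $\sum_vc_v\varphi_v$ with $\sum_v|c_v|\le1$.

**Proposition 2.** *For all $\eta,d,D,\sigma,\varepsilon,\delta$ there is $C$ such that the following holds for every family. If $n\ge C\log p$ and $u$ is uniform on $U$, then, with probability at least $1-\delta$, we have $R_u(\hat f)\le R_u(f)+\varepsilon$ for all competitors $f$.*

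*Proof of Theorem 2 from Proposition 2.* Following Maurey's argument [21], sample $Q$ monomials of $f$ with probabilities proportional to the magnitudes of their coefficients, independently of $\theta$. This gives an unbiased approximation $\tilde f\in\mathcal P_D$, with $\mathbb E\|\tilde f-f\|^2_{L^2(P_\theta)}\le D^2/Q$ for every $\theta$. For $Q$ large enough in terms of $D,\varepsilon,\delta$, we have $R_\theta(\tilde f)\le R_\theta(f)+\varepsilon/2$ with probability at least $1-\delta/2$.

The polynomial $\tilde f$ involves $d\le QD$ variables. Condition on $\tilde f$ and on all other coordinates of $\theta$. We obtain a family of type (T), in which the density of $u$ is at most $\sigma^{-d}$ times the uniform one. Apply Proposition 2 with $\varepsilon/2$ and $\delta\sigma^d/2$.

In a hierarchical model, the density of $\beta_v$ is at most $1/(2\sigma)$. Hence $b_v\ge\sigma$ and $|W|\le1/\sigma$. The same comparison of densities applies to $u_v=\beta_v/b_v$, with type (H). ∎

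### B.2 A property of the random order

**Lemma 3.** *Let $x_1,\dots,x_p$ be vectors of norm at most one in a Hilbert space, listed in uniformly random order. With probability at least $1-\delta$, the following holds for all $\|w\|\le1$ and all integers $s\ge1$ and $1\le p_1\le p_2\le p$. If $|\langle w,x_a\rangle|\le1/s$ for all $a\le p_1$, then*
$$\#\{a\le p_2:|\langle w,x_a\rangle|>3/s\}\le c_0\,\frac{p_2}{p_1}\,s^2\log(p/\delta),$$
*where $c_0$ is universal.*

*Proof.* We use the perceptron covering argument of [22]. Start from $\tilde w=0$. While some $a$ has $|\langle w-\tilde w,x_a\rangle|>1/s$, add $\pm x_a/s$ to $\tilde w$, with the matching sign. Each step decreases $\|w-\tilde w\|^2$ by at least $1/s^2$. The final $\tilde w$ thus belongs to a set of at most $(2p+1)^{s^2}$ vectors, and this set does not depend on the order.

The set $V=\{a:|\langle\tilde w,x_a\rangle|>2/s\}$ contains all the indices to be counted and none of the first $p_1$. For fixed $\tilde w$, given that $V$ has $K$ elements among the first $p_2$, the probability that it misses the first $p_1$ is at most $e^{-Kp_1/p_2}$. Take a union bound over $\tilde w,p_1,p_2$, allowing failure probability $2^{-s}\delta$ for each $s$. ∎

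### B.3 Passing to the limit

Suppose that Proposition 2 fails for some fixed parameters. Then there are families of one type, indexed by $\nu=1,2,\dots$, for which $n/\log p\to\infty$ and the failure probability exceeds $\delta$. In particular, $M\to\infty$.

Apply Lemma 3, with $\delta/2$, to $X_1,\dots,X_p$ in the base $L^2$ space. For each $\nu$, fix an order that satisfies its conclusion and has conditional failure probability greater than $\delta/2$. An *outcome* now consists of $u$ and the sample.

Call an outcome *regular* if the empirical means of $Y^i\psi(X)$, for $0\le i\le2$ and monomials $\psi$ of degree at most $2M$, are all within $M^{-3}$ of their expectations. By Hoeffding's inequality, this has probability tending to one. On regular outcomes, $|\widehat R-R_u|\le(1+M)^2M^{-3}\to0$ uniformly on $\mathcal P_M$, which contains all the fits computed by the algorithm.

Fix a nonprincipal ultrafilter on the integers. From now on, limits in $\nu$ and the words "almost all $\nu$" refer to it. Let $\mathcal H$ be the ultraproduct of the base $L^2$ spaces. It consists of the classes $[h_\nu]$ of bounded sequences modulo sequences whose norm tends to zero, and is a Hilbert space for $\langle[g_\nu],[h_\nu]\rangle=\lim\langle g_\nu,h_\nu\rangle$ [23]. We will use the following principle several times. To prove, for almost all $\nu$, a property of all elements of a set depending on $\nu$, it suffices to rule out any sequence of counterexamples.

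Uniformly bounded sequences of functions act on $\mathcal H$ as commuting self-adjoint multiplication operators. This defines $\rho_u$ on $\mathcal H$, with $e^{-2d}I\preceq\rho_u\preceq e^{2d}I$ for $u\in U$. Write $\|h\|_u^2=\langle h,\rho_uh\rangle$. Both $\rho_u$ and $Y_u$ are real-analytic in $u\in\mathbb R^d$.

Consider a sequence of regular outcomes whose parameters $u_\nu$ have limit $u$. The densities and responses are Lipschitz on $U$, uniformly in $\nu$. Hence, for polynomials $h_\nu,\psi_\nu$ of bounded degree and $\ell^1$-norm,
$$\begin{aligned}\lim\widehat R(h_\nu)=\lim R_{u_\nu}(h_\nu)&=\|Y_u-[h_\nu]\|_u^2,\\ \lim\widehat{\mathbb E}[(Y-h_\nu)\psi_\nu]&=\langle\rho_u(Y_u-[h_\nu]),[\psi_\nu]\rangle.\end{aligned}\tag{4}$$

For a closed subspace $E\subset\mathcal H$ with orthogonal projector $\Pi$, define
$$g_u=(\Pi\rho_u\Pi)^{-1}\Pi\rho_uY_u,\qquad w_u=\rho_u(Y_u-g_u),$$
where the inverse is taken on $E$. Then $g_u$ is the projection of $Y_u$ on $E$ for $\|\cdot\|_u$, and $w_u\perp E$. Both are real-analytic in $u$. The next lemma is a qualitative form of the small-ball estimates used in [11].

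**Lemma 4.** *For every $E$ and $c,\gamma>0$, there is $b>0$ with the following property. If $\|x\|\le1$ and $\max_{u\in U}|\langle w_u,x\rangle|\ge c$, then $|\langle w_u,x\rangle|\ge b$ with probability at least $1-\gamma$ for uniform $u$.*

*Proof.* Otherwise, take counterexamples $x_i$ for $b=1/i$, and a weak limit $x$ of a subsequence. The set $\{w_u:u\in U\}$ is compact, so $\langle w_u,x_i\rangle$ converges uniformly on $U$ along this subsequence. The limit $\langle w_u,x\rangle$ is a nonzero analytic function that vanishes with probability at least $\gamma$. This is impossible. ∎

### B.4 Reachable ladders

A *ladder* $\mathcal B$ consists, for each $\nu$, of nonrandom finite sets of monomials
$$\{1\}\subset B_1\subset B_2\subset\cdots.$$
We omit $\nu$ from the notation. We use three further notions.

- The ladder has *exponent* $\alpha$ if, for each $j$, there is $C_j$ such that $|B_j|\le C_jp^\alpha$ for almost all $\nu$.
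- The subspace $E(\mathcal B)$ is the closure of the set of classes $[h_\nu]$ such that, for some $j$, each $h_\nu$ is supported on $B_j$ and has $\ell^1$-norm at most $j$.
- We write $\mathcal B\le\mathcal B'$ if, for each $j$, there is $j'$ such that $B_j\subset B'_{j'}$ for almost all $\nu$. This implies $E(\mathcal B)\subset E(\mathcal B')$.

A pair of ladders $(\mathcal A,\mathcal B)$ is *reachable* if, for all $j$ and $\gamma>0$, there are a schedule and an integer $j'$, independent of $\nu$, with the following property. For almost all $\nu$, the final state $(A,B)$ of the schedule, run without the size limit, satisfies
$$\max_{\varphi\in B_j}\mathbb P(\varphi\notin B)\le\gamma,\qquad \mathbb P(B\not\subset B_{j'})\le\gamma,\tag{5}$$
and the same two inequalities hold for $A$ and $\mathcal A$.

The pair of constant ladders $\{1\}$ is reachable. If $(\mathcal A,\mathcal B)$ is reachable, then so is $(\mathcal B,\mathcal B)$, by a promotion. In the next two lemmas, $(\mathcal A,\mathcal B)$ is reachable, and $g_u,w_u$ refer to $E(\mathcal B)$.

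**Lemma 5 (Fitting).** *Given $j$ and $\gamma$, the schedule and $j'$ in (5) can be chosen together with an integer $\tau$ and events $\Omega_\nu$ such that:*

*(i) for almost all $\nu$, $\mathbb P(\Omega_\nu)\ge1-\gamma$, and the outcomes in $\Omega_\nu$ are regular and have $A\subset A_{j'}$ and $B\subset B_{j'}$;*

*(ii) every sequence of outcomes in $\Omega_\nu$, with $u=\lim u_\nu$, satisfies $\|[\hat g(B,\tau)]-g_u\|\le\gamma$.*

*Proof.* Let $\xi=e^{-2d}\gamma/2$. By compactness, there are an integer $\tau\ge j$ and sequences $h^1,\dots,h^Q$ of polynomials, supported on $B_\tau$ and of $\ell^1$-norm at most $\tau$, such that every $g_u$, $u\in U$, is within $\xi$ of some $[h^i]$.

Use the schedule given by (5) for $(\tau,\gamma')$. The expected $\ell^1$-mass of $h^i$ outside $B$ is at most $\tau\gamma'$. Thus all these masses are at most $\xi$, except with probability $Q\tau\gamma'/\xi$. Let $\Omega_\nu$ be the set of regular outcomes on which this holds, together with the two inclusions. For small $\gamma'$, we obtain (i).

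Take a sequence of outcomes in $\Omega_\nu$, and choose $h^i$ within $\xi$ of $g_u$. Its restriction $\tilde h$ to $B$ is feasible for the fit, and $\|[\tilde h]-g_u\|\le2\xi$. By (4), $\|Y_u-[\hat g]\|_u\le\|Y_u-[\tilde h]\|_u$. Both classes belong to $E(\mathcal B)$, because $B\subset B_{j'}$. The Pythagorean theorem gives $\|[\hat g]-g_u\|_u\le\|[\tilde h]-g_u\|_u$, and (ii) follows from the equivalence of the norms. ∎

Fix a dense sequence $(u^i)$ in $U$, and bounded representatives $w^i_\nu$ of $w_{u^i}$. For rational $\alpha\in[0,1]$, define the ladder $\mathcal B^{[\alpha]}\ge\mathcal B$ by
$$B_j^{[\alpha]}=B_j\cup\Big\{\varphi x_a:\ \varphi\in A_j,\ a\le p^\alpha,\ \max_{i\le j}|\langle w_\nu^i,\varphi x_a\rangle|\ge1/j\Big\}.$$
This adds the children that are correlated with the residual for *some* value of the perturbation. The algorithm sees only one value, but that is enough.

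**Lemma 6 (Screening).** *The pair $(\mathcal A,\mathcal B^{[\alpha]})$ is reachable.*

*Proof.* Fix $j$ and $\gamma$. Take $b$ from Lemma 4 with $c=1/j$, and an integer $s\ge2/b$. Apply Lemma 5 with $j$ and accuracy $\min\{\gamma,e^{-2d}/(4s)\}$, and append the instruction Screen$(\tau,s,\alpha)$. By (4), for outcomes in $\Omega_\nu$ and monomials $\psi_\nu$ examined by this instruction,
$$\Big|\lim\widehat{\mathbb E}[(Y-\hat g)\psi_\nu]-\langle w_u,[\psi_\nu]\rangle\Big|\le\frac1{4s}.\tag{6}$$

*The new active set is contained in the ladder.* Choose $j''\ge\max\{j',4s\}$ such that every $w_u$, $u\in U$, is within $1/(4s)$ of some $w_{u^i}$ with $i\le j''$. If $\psi_\nu$ is added along a sequence of outcomes in $\Omega_\nu$, then (6) gives $|\langle w_{u^i},[\psi_\nu]\rangle|\ge1/(2s)$ for such an $i$. Hence $\psi_\nu\in B^{[\alpha]}_{j''}$ for almost all $\nu$. It follows that, for almost all $\nu$, the new active set is contained in $B^{[\alpha]}_{j''}$ throughout $\Omega_\nu$.

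*Each monomial of the ladder is likely to be active.* Take any sequence $\psi_\nu\in B_j^{[\alpha]}$. If $\psi_\nu\in B_j$ for almost all $\nu$, use (5). Otherwise, for almost all $\nu$, we have $\psi_\nu=\varphi_\nu x_{a_\nu}$ with $\varphi_\nu\in A_j$ and $a_\nu\le p^\alpha$, and $\max_U|\langle w_u,[\psi_\nu]\rangle|\ge1/j$. By Lemma 4, the closed set
$$U'=\{u\in U:|\langle w_u,[\psi_\nu]\rangle|\ge b\}$$
has probability at least $1-\gamma$.

For almost all $\nu$, the monomial $\psi_\nu$ passes the test at every outcome of $\Omega_\nu$ with $u\in U'$ and $\varphi_\nu\in A$. Indeed, a sequence of counterexamples would have its limit parameter in $U'$ and contradict (6). Thus $\psi_\nu$ is missed with probability at most $3\gamma$.

The set $A$ is unchanged and $\gamma$ is arbitrary, so the pair is reachable. ∎

### B.5 Closing a ladder under multiplication

**Lemma 7.** *Let $(\mathcal A,\mathcal A)$ be reachable, with $\mathcal A$ of exponent $\alpha_0$, and let $L\ge1$ be an integer. There is $\mathcal B\ge\mathcal A$, of exponent $\alpha_0+2/L$, such that $(\mathcal A,\mathcal B)$ is reachable and the residuals of $E(\mathcal B)$ satisfy*
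$$w_u\perp[x_{a_\nu}]\,E(\mathcal A)$$
*for all $u\in U$ and all sequences of indices $(a_\nu)$.*

*Proof.* Let $\mathfrak S$ be the set of ladders $\mathcal B\ge\mathcal A$ of exponent $\alpha_0+2/L$ for which $(\mathcal A,\mathcal B)$ is reachable. Every chain $\mathcal B^1\le\mathcal B^2\le\cdots$ in $\mathfrak S$ has an upper bound in $\mathfrak S$, namely $B_j=\bigcup_{i\le j}B^i_j$. Indeed, $B_j$ is contained in one level of $\mathcal B^j$ for almost all $\nu$, and each level of $\mathcal B^j$ is contained in a level of $\mathcal B$. This gives both the exponent and (5).

Let $\Phi(\mathcal B)=\int_U\|Y_u-g_u\|_u^2\,du$, which is nonincreasing in $\mathcal B$. Starting from $\mathcal A$, choose $\mathcal B^{i+1}\ge\mathcal B^i$ within $1/i$ of the infimum of $\Phi$ over the elements of $\mathfrak S$ above $\mathcal B^i$. Let $\mathcal B\in\mathfrak S$ be an upper bound of this chain.

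Every $\mathcal B'\ge\mathcal B$ in $\mathfrak S$ then has $\Phi(\mathcal B')=\Phi(\mathcal B)$. By the Pythagorean theorem and continuity, the two ladders have the same projections $g_u$ on $U$. Hence
$$w_u\perp E(\mathcal B')\quad\text{for all }u\in U\text{ and all }\mathcal B'\ge\mathcal B\text{ in }\mathfrak S.\tag{7}$$

We prove by induction on $\ell=0,\dots,L$ that $w_u\perp[\varphi_\nu x_{a_\nu}]$ for all $u\in U$, whenever $a_\nu\le p^{\ell/L}$ and $\varphi_\nu\in A_j$ for some fixed $j$.

Let $\mathcal B'=\mathcal B^{[\ell/L]}$. We first check its exponent. For $\ell=0$, level $j$ gains at most $|A_j|$ monomials. For $\ell\ge1$, the induction hypothesis, applied to maximizing sequences, gives
$$\lim_\nu\ \max\big\{|\langle w^i_\nu\varphi,x_a\rangle|:\ i\le j,\ \varphi\in A_j,\ a\le p^{(\ell-1)/L}\big\}=0 .$$
Let $c\ge1$ bound the norms of the $w_\nu^i$, $i\le j$. Apply Lemma 3 to each vector $w_\nu^i\varphi/c$, with a fixed $s>3jc$, $p_1=\lfloor p^{(\ell-1)/L}\rfloor$ and $p_2=\lfloor p^{\ell/L}\rfloor$. For almost all $\nu$, each pair $(i,\varphi)$ contributes $O(p^{1/L}\log p)=O(p^{2/L})$ monomials to level $j$, with constants independent of $\nu$ and $\varphi$.

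Thus $\mathcal B'$ has exponent $\alpha_0+2/L$, and Lemma 6 shows that $\mathcal B'\in\mathfrak S$. If $\langle w_u,[\varphi_\nu x_{a_\nu}]\rangle$ were nonzero for some $u\in U$, it would be nonzero for some $u^i$. The class $[\varphi_\nu x_{a_\nu}]$ would then belong to $E(\mathcal B')$, contradicting (7). This completes the induction.

For $\ell=L$, all indices are covered. Taking maximizing sequences $\varphi_\nu$ extends the orthogonality to polynomials supported on $A_j$ with bounded $\ell^1$-norm, and then to $E(\mathcal A)$. ∎

### B.6 Proof of Proposition 2

Start from the constant ladder $\mathcal A^0=\{1\}$. Obtain $\mathcal A^{t+1}$ from $\mathcal A^t$ by Lemma 7, with $L\ge2^{t+2}/\eta$. Every pair $(\mathcal A^t,\mathcal A^t)$ is reachable, and every $\mathcal A^t$ has exponent $\eta$.

Let $E$ be the closure of $\bigcup_tE(\mathcal A^t)$, and let $\Pi,g_u,w_u$ now refer to $E$. The projections $g^t_u$ on $E(\mathcal A^t)$ converge to $g_u$. Hence
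$$w_u\perp E\quad\text{and}\quad w_u\perp[x_{a_\nu}]\,E\qquad\text{for all }u\in U\text{ and all }(a_\nu).\tag{8}$$
We claim that $w_u$ is orthogonal to the class of every sequence of competitors.

**Type (T).** Let $G_i$ be multiplication by $X_{j_i}$, and write $u\cdot G=\sum_iu_iG_i$. Differentiating $\Pi e^{u\cdot G}(Y-g_u)=0$ and using (8), we get
$$\Pi e^{u\cdot G}\,\partial_ig_u=\Pi G_ie^{u\cdot G}(Y-g_u)=0\qquad\text{on }U.$$
Since $\Pi e^{u\cdot G}\Pi$ is invertible on $E$, the projection $g_u=g$ is constant on $U$. As $1\in E$, we have $\langle1,e^{u\cdot G}(Y-g)\rangle=0$ on $U$. All derivatives of this function vanish there as well. This says that $w_u$ is orthogonal to every monomial in $X_{j_1},\dots,X_{j_d}$.

**Type (H).** The tree has the same shape for almost all $\nu$. Here $w_u=(I-\Pi)Y_u$. Varying $u_v$ in (8), and using $b_v\ge\sigma$, shows that $(I-\Pi)[\varphi_v]$ is orthogonal to every space $[x_{a_\nu}]E$. If the parent feature is in $E$, then $[\varphi_v]$ lies in such a space, so
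$$\|(I-\Pi)[\varphi_v]\|^2=\langle(I-\Pi)[\varphi_v],[\varphi_v]\rangle=0.$$
By induction from the root, all the features belong to $E$.

The claim follows. Since also $w_u\perp g_u$, every sequence of competitors satisfies
$$\|Y_u-g_u\|_u^2\le\|Y_u-[f_\nu]\|_u^2\qquad\text{for all }u\in U.\tag{9}$$

By Dini's theorem, there is $t$ such that $\|Y_u-g_u^t\|_u^2\le\|Y_u-g_u\|_u^2+\varepsilon/4$ on $U$. Apply Lemma 5 to $(\mathcal A^t,\mathcal A^t)$, with $\gamma<\delta/2$ and $e^{2d}\gamma^2\le\varepsilon/4$.

Since $M\to\infty$, Algorithm 2 runs the resulting schedule, and $\tau\le M$, for almost all $\nu$. On $\Omega_\nu$, the active set only grows and its final size is $O(p^\eta)$, so the run is not discarded. The polynomial $\hat g(B,\tau)$ is then feasible for the final fit.

The failure probability exceeds $\delta/2$. For almost all $\nu$, we can therefore pick a failing outcome in $\Omega_\nu$, and a competitor $f_\nu$ with $R_{u_\nu}(\hat f)>R_{u_\nu}(f_\nu)+\varepsilon$. Let $u=\lim u_\nu$. Regularity, (4), Lemma 5 and (9) give
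$$\lim R_{u_\nu}(\hat f)\le\|Y_u-[\hat g(B,\tau)]\|_u^2\le\|Y_u-g^t_u\|_u^2+\frac\varepsilon4\le\lim R_{u_\nu}(f_\nu)+\frac\varepsilon2 .$$
This is a contradiction. ∎

### B.7 Proof of Theorem 3

Run Algorithm 2 with $\eta/q$. Its output depends on a set $S$ of at most $M^{O(M)}p^{\eta/q}$ variables. By Theorem 2 and uniform approximation of $f^*$, with probability at least $1-\delta/2$,
$$\|\hat f-f^*\|^2_{L^2(P_\theta)}=R_\theta(\hat f)-R_\theta(f^*)<c .$$
A predictor that ignores variable $j$ has excess risk at least $\Delta_j(\theta)$. Hence $T\subset S$ whenever all the importances are at least $c$.

Let $\lambda=c/(2q)$. Choose $D'$, depending only on $q,D,c$, such that some element of $\mathcal P_{D'}$ in the variables $T$ is uniformly within $\sqrt\lambda/2$ of $f^*$. For each $T'\subset S$ with $|T'|\le q$, minimize $\widehat R$ to within $\lambda/8$ over the elements of $\mathcal P_{D'}$ in the variables $T'$. By Hoeffding's inequality, for $C$ large, all the resulting values are within $\lambda/4$ of the population minima with probability at least $1-\delta/2$.

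Let $\widehat T$ minimize this value plus $\lambda|T'|$. After subtracting $R_\theta(f^*)$, the criterion is:

- at most $\lambda|T|+\lambda/2\le3c/4$ for $T'=T$;
- at least $\lambda|T|+3\lambda/4$ if $T'$ strictly contains $T$;
- at least $c-\lambda/4\ge7c/8$ if $T'$ does not contain $T$.

Hence $\widehat T=T$. There are at most $M^{O(qM)}p^\eta$ candidate sets, and each costs $O(n)$ operations. ∎
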